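# Near-Optimal Object Recognition from Biased Training Data Using Two or Three Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luan, Yang, Fermüller and Baras recognize objects by giving each attribute classifier two thresholds, discarding the scores between them, and fusing the rest over many views. They argue informally that this copes with unrepresentative training data. We ask how many thresholds such data call for, and answer the question when the training set has a selection bias of at most a factor $\Gamma$. Suppose the raw scores can decide an attribute in $K^*\ge2$ views. One threshold may be unable to decide it in any number of views. Two thresholds, with the uncertain outputs discarded, always decide it in $O(\Gamma K^*\log K^*)$ views, and a third threshold removes the factor $\Gamma$. We prove matching worst-case bounds for every number of outputs, for both deterministic and randomized classifiers. We also show that two good thresholds can be learned and certified from a nearly minimal number of training samples.

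## 1 Introduction

An active agent can look at an object many times, but it usually cannot repeat its training. Fusing views averages out sensor noise. It does not average out a mismatch between the training set and the world, because the mismatch affects every view.

Luan et al. [1] respond to this problem with two thresholds per attribute classifier. One is set for a high positive predictive value (PPV), the other for a high negative predictive value (NPV). Scores between them are declared uncertain and are left out of a maximum a posteriori (MAP) estimate. Their motivation is that such thresholds should survive a biased training set better than the Bayes threshold does. Their theorems, however, treat the predictive values as exact, and the comparison with one threshold is experimental.

This leaves a basic design question open. Does bias really make a second threshold necessary, and if it does, is a third one needed too?

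We study the question under bounded selection bias: within a class, some examples may have been up to $\Gamma$ times more likely than others to enter the training set. Let $H^*$ be the worst-case squared Hellinger distance between the two classes at test time. With raw scores, of the order of $1/H^*$ views are needed. The *cost* of a classifier is the factor by which it raises this number. Table 1 gives the worst-case cost of the best classifier.

| Outputs | Deterministic | Randomized |
|---|---|---|
| 2 (one threshold) | $\infty$ | $\Theta(1/H^*)$ |
| 3 (two thresholds) | $\Theta(\Gamma J)$ | $\Theta(J)$ |
| $N\ge4$ ($N-1$ thresholds) | $\Theta(1+J/N)$ | $\Theta(1+J/N)$ |

*Table 1. Here $\Gamma\ge2$, $J=\lceil\log_4(4/H^*)\rceil$, and all constants are absolute. The upper bounds hold for every score model of Section 3. The lower bounds hold for models with arbitrarily small $H^*$, and for all classifiers with the given number of outputs, whether or not they use thresholds.*

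The intuition is as follows. Bias can change the frequency of any one event, so the evidence that survives it is the ratio between the two tails of the score distribution. Observing both tails takes two thresholds. Bias can still hurt by pushing nearly all views into the uncertain interval, which costs the factor $\Gamma$. But it can cause this extra loss only by piling the views up on the correct side of a Bayes threshold. A third threshold, given a very small vote, recovers the loss.

We make three contributions: 1) We prove that for fixed $\Gamma$ the architecture of [1], with retuned thresholds and weights, is within a logarithmic factor of every possible recognizer, and that no single-threshold design has this property. 2) We prove all entries of Table 1. 3) We learn the two thresholds from $\tilde O(\Gamma/H^*)$ biased samples, and show that no method can certify reliable recognition with substantially fewer in general.

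## 2 Related Work

Rejecting ambiguous scores goes back to Chow [2], who considered a single decision. When many quantized observations are fused, the closest result is that of Pensia, Jog and Loh [3]; see also Bhatt et al. [4]. For two known distributions they show that $N$ outputs cost $\Theta(1+J/N)$ in the worst case, for every $N\ge2$. One threshold is thus already nearly optimal. The dyadic selection in our Theorem 2 is their idea.

The same upper bound holds under total variation contamination [3]. Its proof uses Huber's least favorable distributions [5], which Veeravalli, Başar and Poor [6] carried over to quantized detection. Recent work constructs such distributions for subtractive contamination [7], and uses them to quantize e-variables [8]. Gül [9] gives saddle-point conditions for some models that lack them, without bounding the number of observations.

Our uncertainty set is the density ratio class of DeRobertis and Hartigan [10], which Aronow and Lee [11] used to model selection bias. Its invariance under marginalization was studied by Wasserman [12]. It lies inside a subtractive neighborhood, but this inclusion loses too much: two subtractive neighborhoods can intersect while our classes are disjoint.

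Two further ideas have precedents. In observational studies, ignoring moderate observations is known to increase the hidden bias a test can withstand [13,14]. Robust likelihood ratios with a flat middle part occur in Kassam's band model [15] and in Levy's entropy model [16], and our construction (4) is of the band type.

What we add is the cost of quantization under selection bias. The guarantee of [3] fails here for two outputs, even with randomization. It returns, uniformly in $\Gamma$, at exactly four deterministic or three randomized outputs.

## 3 Assumptions and Formulation

Section 3.1 reduces object recognition to a figure of merit for one classifier. Section 3.2 computes this figure up to a constant and derives the requirement on the predictive values. Sections 3.3 and 3.4 prove the upper and lower bounds in Table 1. Section 3.5 treats finite training sets. We make no attempt to optimize constants.

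As in [1], object $o_j$ has prior $\pi_j>0$ and binary attributes $f_{ij}$. View $k$ is taken at a given distance $E^k$ and yields a real score $X_i^k$ for attribute $i$. For each attribute and distance there are two *training distributions*, $P$ for positives and $Q$ for negatives, with densities $p$ and $q$. We assume that higher scores favor the attribute: $L=p/q\in[0,\infty]$ is nondecreasing on $\{p+q>0\}$.

Fix a known bound $\Gamma>1$ and let
$$\mathcal B(P)=\Big\{\frac{\omega p}{\int\omega p}\ :\ 1\le\omega(x)\le\Gamma\Big\}.$$
Given the object and all earlier observations, the law of each score is assumed to lie in $\mathcal B(P)$ if the attribute is present, and in $\mathcal B(Q)$ otherwise. The bias may thus depend on the object and change from view to view.

For each attribute and distance, the system uses one fixed *classifier* $\phi$, a possibly randomized map from scores to outputs. Write $\phi P$ for the output law under $P$. With $h(P,Q)=1-\int\sqrt{pq}$, define
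$$H(\phi)=\inf\{h(\phi P',\phi Q'):P'\in\mathcal B(P),\ Q'\in\mathcal B(Q)\}.$$
Let $H^*$ be this quantity for the raw score. Then $H(\phi)\le H^*$, and the cost of $\phi$ is $H^*/H(\phi)$. We use the standard bounds
$$\mathrm{TV}^2\le1-(1-h)^2\le2h,\qquad h(P,Q)\le\frac12\int\frac{(p-q)^2}{p+q}.\tag{1}$$

If $\phi$ is deterministic, it maps $\mathcal B(P)$ onto $\mathcal B(\phi P)$. Indeed, the average of $\omega$ over a cell of $\phi$ lies in $[1,\Gamma]$, and $\omega$ may be chosen constant on cells. So $H(\phi)$ is the value of $H^*$ for the finite pair $(\phi P,\phi Q)$.

### 3.1 Inference

A *weight* $W$ is a real function of the classifier's output. It has *rate* $\rho\ge0$ if
$$\mathbb E_{P'}e^{-W}\le1-\rho\quad\text{and}\quad\mathbb E_{Q'}e^{W}\le1-\rho\qquad\text{for all }P'\in\mathcal B(P),\ Q'\in\mathcal B(Q).$$
By Cauchy–Schwarz, a weight of rate $\rho$ shows that $H(\phi)\ge\rho$. We fuse the observed weights $W_i^k$ by
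$$\hat\jmath=\arg\max_j\Big(\ln\pi_j+2\sum_k\sum_if_{ij}W_i^k\Big).\tag{2}$$

A two-threshold classifier answers positive above $t_+$, negative below $t_-$, and uncertain in between. Call its weight *discarding* if it takes the values $a$, $-b$ and $0$ on these outputs, with $a,b\ge0$. Then (2) is exactly the MAP estimator of [1], with the PPV odds replaced by $e^{2a}w/(1-w)$ and the NPV odds by $e^{2b}(1-w)/w$. Here $w$ is the prior probability of the attribute.

The next statement is the usual argument for convex hypotheses [17,18].

**Proposition 1.** *Let $D_{jl}=\{i:f_{ij}\ne f_{il}\}$. If the weights have rates $\rho_i^k$, then (2) misses the true object $o_j$ with probability at most*
$$\sum_{l\ne j}\sqrt{\pi_l/\pi_j}\ \prod_k\prod_{i\in D_{jl}}(1-\rho_i^k).\tag{3}$$
*Conversely, every recognizer that sees only the outputs of classifiers $\phi_i^k$ has worst-case error at least $\frac14\prod_k\prod_{i\in D_{jl}}(1-H(\phi_i^k))^2$ on one of $o_j,o_l$.*

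*Proof.* Let $S=\sum_{k,i}(f_{ij}-f_{il})W_i^k$. Conditioning on one score at a time bounds $\mathbb Ee^{-S}$ by the product in (3). Object $o_l$ ties or beats $o_j$ only if $e^{-S}\ge\sqrt{\pi_j/\pi_l}$. Markov's inequality and a union bound give (3).

For the converse, take independent scores. Use the same law for both objects on shared attributes, and nearly minimizing pairs on the others. The affinity $1-h$ is multiplicative, and the two error probabilities of any test sum to at least half the squared affinity. ∎

Thus a rate $\rho$ decides an attribute in $O(1/\rho)$ views, and no use of $\phi$ decides it in fewer than order $1/H(\phi)$. From now on we consider one attribute at one distance.

### 3.2 Requirement on the Predictive Values under Bias

We first push the two classes toward each other as far as the bias permits. For $\theta>0$ define
$$(p_\theta,q_\theta)=\begin{cases}(p,\ \Gamma\theta q)&L>\Gamma\theta\quad\text{(upper zone)},\\(\Gamma\theta q,\ \Gamma\theta q)&\theta<L\le\Gamma\theta,\\(\Gamma p,\ \Gamma p)&\theta/\Gamma\le L\le\theta,\\(\Gamma p,\ \theta q)&L<\theta/\Gamma\quad\text{(lower zone)}.\end{cases}\tag{4}$$
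Then $p\le p_\theta\le\Gamma p$ and $\theta q\le q_\theta\le\Gamma\theta q$. After normalization, these functions therefore lie in $\mathcal B(P)$ and $\mathcal B(Q)$.

Call $\theta$ *balanced* if
$$\int(p-\Gamma\theta q)_+=\int(\theta q-\Gamma p)_+=:\Delta.$$
The left side minus the right side is continuous in $\theta$ and runs from $1$ to $-\infty$, so a balanced $\theta$ exists. Fix one. Then $p_\theta$ and $q_\theta$ have a common mass $Z\ge\max(1,\theta)$. Let $P_0,Q_0$ be their normalizations, and put
$$\mu=\frac{P_0+Q_0}2,\qquad\sigma=\frac{p_\theta-q_\theta}{p_\theta+q_\theta},\qquad V=\int\sigma^2d\mu.$$
We have $dP_0=(1+\sigma)d\mu$, $dQ_0=(1-\sigma)d\mu$ and $\int\sigma\,d\mu=0$. The function $\sigma$ is a nondecreasing function of $L$. It is positive in the upper zone, negative in the lower zone, and zero between them.

The following lemma and theorem hold on any sample space and do not use monotonicity of $L$.

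**Lemma 1.** *Let $g$ be a conditional expectation of $\sigma$ under $\mu$ that is positive only in the upper zone and negative only in the lower zone. Put $G=\int g^2d\mu$ and $\beta=\frac14\ln(1+G/3)$. Let $\chi=1$ where $L>\theta$ and $\chi=-1$ elsewhere. Then*
$$W=\ln\frac{2+g}{2-g}\ \text{ has rate }\ \frac G{3\Gamma},\qquad W'=\frac W2+\beta\chi\ \text{ has rate }\ 1-e^{-\beta}\ge\frac G{15}.$$

The term $\beta\chi$ is the small vote of the third threshold.

*Proof.* Since $W$ is a function of $g$ and $\int g\,d\mu=0$,
$$\mathbb E_{P_0}(1-e^{-W})=\int(1+g)\frac{2g}{2+g}\,d\mu=\int\Big(g+\frac{g^2}{2+g}\Big)d\mu\ge\frac G3.\tag{5}$$
Replacing $g$ by $-g$ gives $\mathbb E_{Q_0}(1-e^W)\ge G/3$.

Let $P'\propto\omega p$ and $c=Z/\int\omega p$, so that $c\ge1/\Gamma$. In the upper zone, $\omega p\ge p_\theta$. On $\{L\le\theta\}$, which contains the lower zone, $\omega p\le p_\theta$. Since $1-e^{-W}$ has the sign of $g$,
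$$\mathbb E_{P'}(1-e^{-W})\ge cG/3,\qquad P'(\chi=-1)\le c.\tag{6}$$
For $Q'\propto\omega q$, put $c'=Z/\int\omega\theta q\ge1/\Gamma$. We have $\omega\theta q\ge q_\theta$ in the lower zone and $\omega\theta q\le q_\theta$ on $\{L>\theta\}$. Hence $\mathbb E_{Q'}(1-e^W)\ge c'G/3$ and $Q'(\chi=1)\le c'$. This proves the claim for $W$.

For $W'$, the two inequalities in (6) compensate each other. Since $e^{4\beta}=1+G/3$, Cauchy–Schwarz gives
$$(\mathbb E_{P'}e^{-W'})^2\le\mathbb E_{P'}e^{-W}\cdot\mathbb E_{P'}e^{-2\beta\chi}\le\Big(1-\frac{cG}3\Big)e^{-2\beta}\Big(1+\frac{cG}3\Big)\le e^{-2\beta}.$$
The same computation applies to $\mathbb E_{Q'}e^{W'}$. Finally, $1-(1+G/3)^{-1/4}$ is concave in $G\in[0,1]$, vanishes at $0$, and exceeds $1/15$ at $1$. ∎

**Theorem 1.** *We have $V/15\le H^*\le V$. In particular, $H^*>0$ if and only if $\operatorname{ess\,sup}L>\Gamma^2\operatorname{ess\,inf}L$, taken with respect to $P+Q$.*

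*Proof.* By (1), $H^*\le h(P_0,Q_0)\le V$. Lemma 1 with $g=\sigma$ gives the lower bound. If $\Delta=0$, both zones are null and $V=0$. If $\Delta>0$, both have positive measure and $V>0$. This is the stated criterion. ∎

The criterion itself is a familiar geometric fact, since $\mathcal B(P)$ is a ball of radius $\ln\Gamma$ in Hilbert's projective metric. It has a simple reading in the terms of [1]. For thresholds $t_-\le t_+$ put
$$d=P(X>t_+),\quad v=P(X<t_-),\quad s=Q(X<t_-),\quad r=Q(X>t_+).$$

**Corollary 1.** *A classifier with one or two thresholds and $d,s>0$ has $H(\phi)>0$ if and only if its predictive values under the training distributions satisfy*
$$\frac{\mathrm{PPV}}{1-\mathrm{PPV}}\cdot\frac{\mathrm{NPV}}{1-\mathrm{NPV}}>\Gamma^2.\tag{7}$$
*In that case some discarding weight has a positive rate.*

*Proof.* The prior cancels in (7), leaving $ds/(rv)$. The largest and smallest likelihood ratios of the outputs are $d/r$ and $v/s$. Apply Theorem 1 to $(\phi P,\phi Q)$.

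For a discarding weight and every $\omega$,
$$\begin{aligned}\textstyle\int(1-e^{-W})\,\omega p&\ge d(1-e^{-a})-\Gamma v(e^b-1),\\ \textstyle\int(1-e^{W})\,\omega q&\ge s(1-e^{-b})-\Gamma r(e^a-1).\end{aligned}\tag{8}$$
Under (7) we can fix a ratio with $\Gamma v/d<a/b<s/(\Gamma r)$. Both right sides are then positive for small $a,b>0$. ∎

### 3.3 Near-Optimality of Two and Three Thresholds

We now bound the number of views.

**Theorem 2.** *Let $H^*>0$ and $J=\lceil\log_4(4/H^*)\rceil$.*

*(a) Some two-threshold classifier has a discarding weight of rate $H^*/(48\Gamma J)$.*

*(b) For $N\ge4$, some classifier with at most $N-1$ thresholds has a weight of rate $\frac{H^*}{240}\min(1,\frac{N-3}J)$.*

*(c) Some randomized classifier with three outputs has a weight of rate $H^*/(480J)$.*

*(d) Some randomized classifier with two outputs has $H(\phi)\ge(H^*)^2/450$.*

In (a), one threshold captures the most informative part of a tail. The other is placed so that the uncertain output carries no evidence about $P_0$ versus $Q_0$. This is why that output can be discarded.

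*Proof.* Assume $\int_{\sigma>0}\sigma^2d\mu\ge V/2$; the other case is a mirror image. Let $A_l=\{2^{-l}<\sigma\le2^{1-l}\}$ for $l=1,\dots,J$. The set $\{0<\sigma\le2^{-J}\}$ contributes at most $4^{-J}\le V/4$ to the integral. Therefore
$$\sum_{l=1}^J4^{-l}\mu(A_l)\ge V/16.$$

Given $m\ge1$, select the $m$ largest nonzero terms, or all of them if there are fewer. For each selected $l$, put a threshold at the left end of the half-line $\{\sigma>2^{-l}\}$. Let $t_+$ be the lowest of these thresholds.

As $t$ moves up through the lower zone, $-\int_{x<t}\sigma\,d\mu$ grows continuously from $0$ to $\Delta/Z$. Also $0<\int_{x>t_+}\sigma\,d\mu\le\Delta/Z$. Choose $t_-$ so that these two quantities agree and $\{x<t_-\}$ lies in the lower zone. Then $\sigma$ has integral zero over $[t_-,t_+]$.

Let $g$ be the $\mu$-average of $\sigma$ on each cell of this partition. It vanishes on the middle cell, so Lemma 1 applies. The cell starting at the threshold for $l$ contains $A_l$ and has $g>2^{-l}$. Hence
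$$G\ge\frac V{16}\min\Big(1,\frac mJ\Big).\tag{9}$$

For (a), take $m=1$ and use $W$. For (b), take $m=N-3$ and use $W'$, which needs one more threshold, at the boundary of $\{L>\theta\}$.

For (c), take $m=1$. The values of $W'$ are among $a,\beta,-\beta,-b$, where
$$\beta<a,b\le\tfrac12\ln3+\tfrac14\ln\tfrac43<0.63.$$
Replace the value $\beta$ by $a$ with probability $\beta/a$, and by $0$ otherwise. Likewise replace $-\beta$ by $-b$ with probability $\beta/b$, and by $0$ otherwise. Three outputs remain. On $[0,0.63]$ we have $e^{\pm y}-1\le\pm y+0.4y$. So the rounding raises each exponential moment by at most $0.4\beta\le(1-e^{-\beta})/2$, and at least half the rate survives.

For (d), take $g=\sigma$ and output 1 with probability $(1+W')/2$. Since $y\ge1-e^{-y}$, Lemma 1 gives $\mathbb E_{P'}W'\ge V/15$ and $\mathbb E_{Q'}W'\le-V/15$. The output laws are therefore at total variation distance at least $V/15$, and (1) finishes the proof. ∎

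### 3.4 Tightness of the Bounds

One family of score distributions gives all the lower bounds.

**Theorem 3.** *Let $\eta=(1-1/\Gamma)/6$, $0<\tau\le1/10$, $0<\varepsilon\le\eta^2$ and $\Lambda=1+\ln(\eta^2/\varepsilon)$. There is a training pair with*
$$\tau\varepsilon\Lambda/150\le H^*\le\tau\varepsilon\Lambda/2$$
*for which the following hold.*

*(a) Every deterministic classifier with two outputs has $H(\phi)=0$.*

*(b) Every deterministic classifier with three outputs has $H(\phi)\le11\tau\varepsilon/\Gamma$.*

*(c) Every classifier with $N$ outputs, even randomized, has $H(\phi)\le N\tau\varepsilon$.*

*(d) If $\varepsilon=\eta^2$, every randomized classifier with two outputs has $H(\phi)\le9\tau^2\eta^2$.*

To obtain Table 1, note that $\eta\in[1/12,1/6]$ when $\Gamma\ge2$. For (a)–(c), take $\tau=1/10$ and let $\varepsilon\to0$, so that $\Lambda=\Theta(J)$. For (d), let $\tau\to0$, so that $H^*=\Theta(\tau)$.

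*Proof.* On $T=(1,2)$ let $\psi(x)=\min(\eta,\sqrt{\varepsilon/(2-x)})$. Define
$$(p,q)=\big(\tau(1+\psi),\ \tau/\Gamma\big)\ \text{ on }T,\qquad(p,q)=\big(c_0(\Gamma+1)/2,\ c_0\big)\ \text{ on }(0,1).$$
Extend by $p(-x)=q(x)$ and $q(-x)=p(x)$, and let both densities vanish outside $(-2,2)$. Normalization determines $c_0$, with $0<c_0<2/(\Gamma+3)$. The ratio $L$ is nondecreasing, and $L^{\pm1}\le\Gamma(1+\eta)$.

By symmetry $\theta=1$ is balanced, with zones $T$ and $-T$. We have
$$Z=2\Gamma c_0+2\tau+\tau\int_T\psi\in[1,4.3],\qquad V=\frac\tau Z\int_T\frac{\psi^2}{2+\psi},\qquad\int_T\psi^2=\varepsilon\Lambda.$$
So $\tau\varepsilon\Lambda/10\le V\le\tau\varepsilon\Lambda/2$, and Theorem 1 gives the bounds on $H^*$. For every $u:T\to[0,1]$, moving the mass of $u$ toward $x=2$ shows that
$$\int_Tu\psi\le2\Big(\varepsilon\int_Tu\Big)^{1/2}.\tag{10}$$

*(a)* Let $\phi$ be deterministic with $H(\phi)>0$, and write $L(A)=P(A)/Q(A)$. By Theorem 1, the cells $A$ and $B$ with the largest and smallest ratios satisfy $L(A)>\Gamma^2L(B)$. Hence both $L(A)$ and $1/L(B)$ exceed $\Gamma/(1+\eta)\ge1$. In particular,
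$$\int_A\big((1+\eta)p-\Gamma q\big)>0.$$
On $T$ the integrand is at most $2\eta p$. Off $T$ we have $L\le\Gamma(1-3\eta)$, so the integrand is at most $-2\eta p$. It follows that
$$Q(A)\le P(A)\le2P(T)<1/4.$$
Symmetrically, $P(B)\le Q(B)<1/4$. The complement $C$ of $A\cup B$ thus has probability above $1/2$ under both laws. So $\phi$ has a third output.

*(b)* We may assume $H(\phi)>0$, so the cells are $A,B,C$ as above. From $L(A)\le\Gamma(1+\eta)$ and $1/\Gamma=1-6\eta$ we get $0\le P(A)-Q(A)\le7\eta/4$. The same bounds hold for $Q(B)-P(B)$. Therefore $L(C)^{\pm1}\le1+7\eta/2$.

Now let $\theta,\Delta,Z,V$ refer to the three-point pair $(\phi P,\phi Q)$. Both of its zones are nonempty, so $\theta^{\pm1}<1+\eta\le7/6$. Since $(1+7\eta/2)(1+\eta)\le1+6\eta\le\Gamma$, the cell $C$ lies in neither zone. The zones are thus $A$ and $B$, and
$$Z\ge\Gamma\min(P(C),\theta Q(C))\ge3\Gamma/7.$$

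Put $u=\Gamma Q(A)$, $u'=Q(B)$, $y=P(A)-u$ and $y'=u'-\Gamma P(B)$. By (10),
$$y\le\tau\int_{A\cap T}\psi\le2\tau\sqrt{\varepsilon|A\cap T|}\le2\sqrt{\tau\varepsilon u},$$
and likewise $y'\le2\sqrt{\tau\varepsilon u'}$. Balance means
$$\Delta=y-(\theta-1)u=y'+(\theta-1)u'.$$
With $S=1/u+1/u'$, eliminating $\theta$ gives $\Delta S=y/u+y'/u'\le2\sqrt{2\tau\varepsilon S}$. Thus $\Delta^2S\le8\tau\varepsilon$, and
$$H(\phi)\le V=\frac{\Delta^2}{2Z}\Big(\frac1{P(A)+\theta u}+\frac1{\theta u'+\Gamma P(B)}\Big)\le\frac{\Delta^2S}{2Z\theta}\le\frac{11\tau\varepsilon}\Gamma.$$

*(c)* Return to $P_0,Q_0$ for the raw score. Let $u(x)$ be the probability of a given output at score $x$, and let $m=\max(\int_Tu,\int_{-T}u)$. By (10), the probabilities of this output under $P_0$ and $Q_0$ differ by at most $2\tau\sqrt{\varepsilon m}/Z$. Their sum is at least $2\tau m/Z$. So each output contributes at most $\tau\varepsilon$ to the upper bound on $h$ in (1).

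*(d)* Here $\psi\equiv\eta$. Use (4) with the unbalanced value $\theta=1+\eta$. The upper zone is empty and the lower zone is $-T$. So $q_\theta\ge p_\theta$, and the excess mass is $\tau(2\eta+\eta^2)\le\zeta:=3\tau\eta$. Normalizing gives $P'\in\mathcal B(P)$ and $Q'\in\mathcal B(Q)$ with $Q'\ge(1-\zeta)P'$. By reflection there is also a pair with $P''\ge(1-\zeta)Q''$.

The probability of output 1 ranges over one interval under $\mathcal B(P)$ and over another under $\mathcal B(Q)$. If their closures meet, $H(\phi)=0$. Otherwise, relabel the outputs so that the infimum $z$ of the first exceeds the supremum $z'$ of the second. The two pairs above give $z'\ge(1-\zeta)z$ and $1-z\ge(1-\zeta)(1-z')$. Hence $z-z'\le\zeta\min(z,1-z')$, and by (1),
$$H(\phi)\le\frac{(z-z')^2}2\Big(\frac1z+\frac1{1-z'}\Big)\le\zeta^2.\qquad∎$$

### 3.5 Learning the Thresholds

So far the training distributions were known. Suppose now that we have only $n$ independent scores from each of them.

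By (8), a discarding weight has rate
$$R=\min\Big\{\frac{d(1-e^{-a})}\Gamma-v(e^b-1),\ \ \frac{s(1-e^{-b})}\Gamma-r(e^a-1)\Big\}$$
whenever $R\ge0$. Given $\delta\in(0,1)$, let $\xi=2\sqrt{\ln(64n/\delta)/n}$. Using the corresponding empirical frequencies $\hat z$, replace $d$ and $s$ by $(\sqrt{\hat z}-\xi)_+^2$, and replace $v$ and $r$ by $(\sqrt{\hat z}+\xi)^2$. The learner maximizes the resulting expression over $t_-\le t_+$ and $a,b\in[0,\ln3]$. Call the maximum $\hat\rho$. It is nonnegative, because $a=b=0$ is allowed.

**Theorem 4.** *(a) With probability at least $1-\delta$, the learned weight has rate $\hat\rho$. On the same event, if $H^*>0$ and*
$$n\ge C_0\,\frac{\Gamma J}{H^*}\,\ln\frac{64n}\delta,$$
*then $\hat\rho\ge H^*/(96\Gamma J)$. Here $C_0$ is an absolute constant.*

*(b) Consider any procedure whose output $\hat\rho$ satisfies $\Pr(\hat\rho>H^*)\le1/4$ for every training pair. If $\Pr(\hat\rho>0)\ge3/4$ on a pair from Theorem 3, then $n\ge\Gamma/(300H^*)$.*

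The learner therefore keeps half the rate guaranteed by Theorem 2(a), and reports a rate that can be inserted in (3). In the worst case, nearly as many samples are needed just to certify that recognition is possible, even for a system that keeps the raw scores.

*Proof.* (a) We use the Vapnik–Chervonenkis relative deviation bounds [19, Theorem 5.1]. Suppose a class of sets has at most $\mathcal S$ traces on any $2n$ points. Then each of
$$\frac{P(A)-\hat P(A)}{\sqrt{P(A)}}\quad\text{and}\quad\frac{\hat P(A)-P(A)}{\sqrt{\hat P(A)}}$$
is at most $2\sqrt{\ln(4\mathcal S/\delta')/n}$ for all sets $A$ in the class, with probability at least $1-\delta'$.

Half-lines have $\mathcal S\le4n$. Take $\delta'=\delta/4$ and apply both bounds to both samples. With probability at least $1-\delta$, every half-line frequency satisfies $|\sqrt{\hat z}-\sqrt z|\le\xi$. On this event the estimate of $R$ never exceeds $R$, which proves the first claim.

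For the second claim, evaluate the estimate at the classifier and weight of Theorem 2(a). Let $g_+$ and $-g_-$ be the values of $g$ on the outer cells, and put $U=ZG/\Gamma$. We have $d=ZP_0(X>t_+)$ and $\Gamma v=ZP_0(X<t_-)$. By (5), the first entry of $R$ is therefore at least $U/3$. Moreover,
$$dg_+^2\le2\Gamma U,\qquad vg_-^2\le U,\qquad1-e^{-a}\le g_+,\qquad e^b-1\le2g_-.$$

Estimation lowers $d$ by at most $4\xi\sqrt d$, and raises $v$ by at most $4\xi\sqrt v+4\xi^2$. The first entry thus falls by at most $14\xi\sqrt U+8\xi^2$. By (9), taking $C_0=640000$ ensures $\xi\le\sqrt{G/\Gamma}/100\le\sqrt U/100$. The loss is then below $U/6$.

The second entry is handled in the same way, with $Z/\theta\ge1$ in place of $Z$. Hence $\hat\rho\ge G/(6\Gamma)\ge H^*/(96\Gamma J)$.

(b) Let $\tilde p(x)=p(x)(1+\psi(-x))$ on $-T$ and $\tilde p=p$ elsewhere. Let $\tilde q(x)=\tilde p(-x)$. After normalization, the pair $(\tilde P,\tilde Q)$ has a nondecreasing likelihood ratio with values in $[1/\Gamma,\Gamma]$. Its value of $H^*$ is zero by Theorem 1. So the laws of the training data under the two pairs must be at total variation distance at least $1/2$.

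The quantity $1-(1-h(P,\tilde P))^2$ is the squared distance in $L^2$ from $\sqrt p$ to the line spanned by $\sqrt{\tilde p}$. It is thus at most
$$\int(\sqrt{\tilde p}-\sqrt p)^2\le\frac{\tau\varepsilon\Lambda}{4\Gamma}.$$
The same bound holds for $Q$. Applying (1) to all $2n$ samples gives
$$\frac14\le2n\,\frac{\tau\varepsilon\Lambda}{4\Gamma}\le\frac{75nH^*}\Gamma.\qquad∎$$

## 4 Examples

We give three analytic examples; no empirical study is reported. They show 1) the effect of retuning the weights, 2) the extra bias that a second threshold tolerates, and 3) the views that it saves.

**EXAMPLE ONE:** The third experiment of [1] asks for predictive values above $0.96$ and a detection rate above $0.09$. Consider a classifier at these limits, with attribute prior $1/2$, $d=0.09$, $s=0.9$, $r=d/24$ and $v=s/24$.

The unadjusted MAP estimator gives positive and negative outputs equal weight. Once $\Gamma>d/v=2.4$, bias can make negative outputs the more frequent ones on a positive object, and the estimator then converges to the wrong answer. By the proof of Corollary 1, the same classifier with $a/b=10$ is consistent for every $\Gamma<24$. No fusion rule for this classifier tolerates more.

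**EXAMPLE TWO:** Let the scores be standard logistic, centered at $\nu/2$ for positives and $-\nu/2$ for negatives. For every single threshold the product in (7) equals $e^\nu$. One threshold therefore works exactly when $\Gamma<e^{\nu/2}$.

The ratio $L$ ranges from $e^{-\nu}$ to $e^\nu$. By Theorems 1 and 2, two thresholds work exactly when $\Gamma<e^\nu$, and so do the raw scores. The second threshold squares the tolerable bias.

**EXAMPLE THREE:** Let $P=\mathcal N(\nu/2,1)$ and $Q=\mathcal N(-\nu/2,1)$. Fix $\nu>0$, put $t=(\ln\Gamma)/\nu$, and let $\Gamma\to\infty$. Here $\theta=1$, $1\le Z\le\Gamma=e^{O(t)}$, and $\sigma=\tanh(\nu(x-t)/2)$ for $x>t$. Thus
$$\frac{\tanh^2(\nu/2)}{2\Gamma}\,P(X>t+1)\le V\le2P(X>t),$$
so $H^*=\exp(-t^2/2+O(t))$. By Theorem 2(a), two thresholds attain a rate of the same form.

Now take one threshold at $x$, where we may assume $x\ge0$ by symmetry. Gaussian tail estimates bound the product in (7) by $C_\nu e^{\nu x}$. So $H(\phi)>0$ forces $x\ge2t-O(1)$. Since $h\le\mathrm{TV}$,
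$$H(\phi)\le P(X>x)\le\exp(-2t^2+O(t)).$$
Where two thresholds need $K$ views, one threshold needs at least $K^{4-o(1)}$.

## 5 Conclusions

Without bias, one threshold per classifier is enough up to a logarithmic factor. We showed that under bounded selection bias it can fail completely, while the two-threshold design of Luan et al. remains nearly optimal once it is retuned. Its worst-case cost is $\Theta(\Gamma\log(1/H^*))$. The factor $\Gamma$ disappears when a Bayes threshold is added back with a small vote. The two thresholds and a certificate of their rate can be learned from the biased sample itself.

Our results assume a known bound $\Gamma$ and one fixed classifier for each attribute and distance. It remains open how much it costs to adapt to an unknown $\Gamma$. It is also open how many thresholds are needed when a single bias acts jointly on all the attribute scores of an image.
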